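# CLOSED FORM ESTIMATES, SUFFICIENT STATISTICS, AND OBSERVABLE STATES IN N STATE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

The General All or None model has explicit maximum likelihood estimates, while slightly larger Markov models are fitted by numerical search. This paper shows that the difference is unavoidable. Suppose the probabilities of a discrete model are rational functions of $d$ identifiable parameters. A formula in radicals for the estimates then forces a sufficient statistic consisting of at most $5d$ integer totals, and a rational formula forces at most $2d$. Both bounds are best possible. For absorbing Markov models with any number of states there are just two cases. Either the transition counts of finitely many observable states are sufficient, or the likelihood equations for sequences of length at most $n$ involve a symmetric group of degree proportional to $n$. A condition on runs decides between the cases. In particular, a four-state model for which Steiner and Greeno found no closed form estimates has none.

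The General All or None model [Greeno & Steiner, 1964] has an error state $\mathcal E$, a state $\mathcal S'$ for successes before the last error, and a state $\mathcal A$ entered after the last error. In the order $\mathcal A,\mathcal S',\mathcal E$ its transition matrix is

$$(1)\qquad \begin{bmatrix}1&0&0\\0&1-\theta_3&\theta_3\\ \theta_1&(1-\theta_1)(1-\theta_2)&(1-\theta_1)\theta_2\end{bmatrix}.$$

These states are *observable*: they can be read from the complete response sequence. Transition counts are therefore sufficient, and the estimates are ratios of counts. Steiner and Greeno [1969] gave conditions, in terms of geometric run distributions, under which a larger chain reduces to (1). They also proposed a likelihood ratio test of (1) against a four-state alternative. For the alternative they could find no closed form estimates, and recommended iterative search.

Three questions follow from that work. First, what must be true of a model whose estimates have a closed form? Second, can a Markov model have such estimates for some reason other than a reduction to observable states? Third, does a formula exist for the four-state model? Theorems 1, 2, and 3 take these questions in order. Theorem 1 makes no Markov assumption, so it also covers latent class models and multinomial processing trees.

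The algebraic degree of maximum likelihood estimates was studied by Catanese, Hoşten, Khetan, and Sturmfels [2006]. Models with rational estimates were parametrized by Huh [2014] and by Duarte, Marigliano, and Sturmfels [2021]. Solvability by radicals has been examined for particular models [Hauenstein, Rodriguez, & Sturmfels, 2014; Duff, 2025]. I know of no earlier general bound connecting it with sufficiency. For one parameter, Theorem 1 follows from the uniform position theorem for curves [Harris, 1980].

In automata theory, a chain with observable states is called unambiguous. Bell and Smertnig [2021] characterized the weighted automata that have an unambiguous equivalent. Guttenberg, Lhote, Shirmohammadi, and Worrell [2026], extending Jecker, Mazowiecki, and Purser [2023], showed that for rational weights this happens exactly when every repeated block has geometric weights along residue classes. The run condition used below is the analogue of theirs for likelihood ratios. Their theorem does not apply directly, since a likelihood ratio need not be generated by any weighted automaton.

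## Analysis of Maximum Likelihood Estimates for Discrete Data

Let $W$ be a finite set of outcomes. For $w\in W$, let $P_w(\theta)$ be a real rational function, positive on an open set $\Theta\subset\mathbb R^d$. The $P_w$ need not sum to one, since $W$ may be part of a larger outcome space. For a frequency vector $\nu$, put

$$(2)\qquad \ell_\nu=\sum_w\nu_w\log P_w,\qquad \omega_\nu=d\ell_\nu=\sum_w\nu_w\,\frac{dP_w}{P_w}.$$

Let $D$ be the dimension of the span of the forms $dP_w/P_w$.

We will use the following fact several times.

**(F)** *For nonzero rational functions $F_j$ on an irreducible complex variety, the linear relations among the $dF_j/F_j$ are spanned by the integer vectors $e$ for which $\prod F_j^{e_j}$ is constant.*

Indeed, pass to a smooth projective model. A relation $\xi$ makes the residue $\sum\xi_j\operatorname{ord}F_j$ vanish along every prime divisor. The solutions of these equations are spanned by integer solutions. For an integer solution the product has no zeros or poles, and so is constant.

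By (F) and unique factorization, the $P_w$ generate a free abelian group of rank $D$ modulo constants. Hence

$$P_w(\theta)=h_w\prod_{j=1}^D Q_j(\theta)^{T_j(w)}$$

with constants $h_w$ and integers $T_j(w)$. The $D$ totals $\sum_w\nu_wT_j(w)$ are thus sufficient for $\theta$.

Let $X$ be the Zariski open set of $\theta\in\mathbb C^d$ at which all $P_w$ are finite and nonzero and their gradients span $\mathbb C^d$.

*Definition 1.* The system $\{P_w\}$ is *regular* if, for some real $\nu^*$, the function $\ell_{\nu^*}$ has a critical point $\theta^*\in\Theta\cap X$ with negative definite Hessian.

If the $P_w$ sum to one and the information matrix is nonsingular at some $\theta^*$, the system is regular: take $\nu^*_w=P_w(\theta^*)$.

The pairs $(\theta,\nu)\in X\times\mathbb C^W$ with $\omega_\nu(\theta)=0$ form a vector bundle over $X$, and hence an irreducible variety of dimension $|W|$. Its projection to $\nu$ is a local isomorphism at each nondegenerate critical point. For a regular system, the projection is therefore a finite connected covering over a dense Zariski open set $O\subset\mathbb C^W$. Thus all nondegenerate solutions in $X$ of the likelihood equations are branches of one algebraic function $\hat\theta(\nu)$.

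Let $\hat p(\nu)=(P_w(\hat\theta(\nu)))_w$ be the vector of fitted probabilities. Its *degree* is its number of branches. Its *Galois group* is that of the normal closure of $\mathbb C(\nu,\hat p)$ over $\mathbb C(\nu)$. This is the group of permutations of the branches produced by loops in $O$ [Harris, 1979]. A formula for $\hat\theta$ gives one for $\hat p$, so it is enough to study $\hat p$. We say that a group *involves* the symmetric group $\mathfrak S_k$ if one of its subgroups maps onto $\mathfrak S_k$.

The plan is to find data for which $k$ freely movable parameter values all solve the likelihood equations, and then to exchange those values. Prescribing tangency at $k$ general points is a familiar device [Chiantini & Ciliberto, 2002], and its difficulty is that the resulting critical points may be degenerate. Lemma 1 overcomes this. It adapts the principle that degeneracy of a Gauss map is caused by a subgroup [Weissauer, 2011]. For Gauss maps of sums of subvarieties of abelian varieties, see Krämer [2022].

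Number the outcomes so that $dP_1/P_1,\dots,dP_D/P_D$ form a basis, and regard $\mathbb C^D$ as a subspace of $\mathbb C^W$.

*Lemma 1.* Suppose $D>kd$. Let $U$ be the set of $x=(x_1,\dots,x_k)\in X^k$ at which the linear map $\xi\mapsto(\omega_\xi(x_1),\dots,\omega_\xi(x_k))$ on $\mathbb C^D$ has its largest rank. Let

$$\Gamma=\{(x,\xi)\in U\times\mathbb C^D:\ \omega_\xi(x_1)=\dots=\omega_\xi(x_k)=0\}.$$

Then the Zariski closure $E$ of the projection of $\Gamma$ to $\mathbb C^D$ is a nonzero linear subspace spanned by integer vectors.

*Proof.* Let $e\le kd$ be the largest rank. Then $\Gamma$ is a vector bundle of rank $D-e>0$ over $U$. So $\Gamma$ is smooth and irreducible, and $E$ is a nonzero irreducible cone. Let $\Gamma^\circ$ be the dense Zariski open subset on which $\xi$ is a smooth point of $E$ and the projection to $E$ is a submersion.

Put $F_j(x)=\prod_iP_j(x_i)$ and, locally, $\Lambda=(\log F_1,\dots,\log F_D)$. On $\Gamma$ we have $\sum_j\xi_j\,d\Lambda_j=0$. Taking the exterior derivative gives

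$$(3)\qquad \sum_j d\xi_j\wedge d\Lambda_j=0.$$

At a point of $\Gamma^\circ$, let $V$ be the kernel of $d\xi$. By (3), the tangent space $T_\xi E$ annihilates $d\Lambda(V)$.

The map $d\Lambda$ has rank $e$, being the transpose of the linear map in the statement. It vanishes on the $D-e$ directions along the fiber of $\Gamma\to U$, and $d\xi$ is injective on those directions. Hence $(d\xi,d\Lambda)$ has rank at least $D$, and

$$\dim d\Lambda(V)\ge D-\dim E.$$

So $T_\xi E$ is exactly the annihilator of $d\Lambda(V)$.

Let $Y$ be an irreducible component of the fiber of $\Gamma^\circ$ over $\xi$. Its tangent space at each point is $V$. Thus $T_\xi E$ is the space of linear relations among the forms $dF_j/F_j$ on $Y$, and by (F) it is spanned by integer vectors.

There are only countably many such subspaces, and $T_\xi E$ varies continuously on the connected set $\Gamma^\circ$. It is therefore a fixed subspace $E_0$. Since $E$ is a cone, $\xi\in T_\xi E$, so $E\subset E_0$. The dimensions agree, and $E=E_0$. ∎

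*Theorem 1.* If a regular system with $d$ parameters has $D>kd$, then the Galois group of its fitted probabilities involves $\mathfrak S_k$.

*Proof.* Take $E$ from Lemma 1. Let $r\ge1$ be the largest dimension of $\{\omega_\xi(\theta):\xi\in E\}$ for $\theta\in X$. Since the gradients of the $P_w$ span at $\theta^*$, the real branch of $\hat\theta$ is a submersion at $\nu^*$. After a small change of $\nu^*$, we may assume that the dimension $r$ is attained at $\theta^*$.

We first choose coordinates. Take $r$ real vectors $\xi\in E$ whose forms are independent at $\theta^*$, and call the corresponding functions $\ell_\xi$ by the names $y_1,\dots,y_r$. Adjoin $d-r$ of the original coordinates, denoted $z$, to obtain holomorphic coordinates $(y,z)$ on a polydisc $B\times B'\subset X$ about $\theta^*$. Take it small enough that the values of the $P_w$ determine their logarithms, and hence determine $y$. For $\xi\in E$, the form $\omega_\xi$ is at each point a combination of the $dy_i$. Thus $\ell_\xi$ is a function $\phi_\xi(y)$ of $y$ alone.

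The coordinates are real on real points, so the $z$ block of the Hessian of $\ell_{\nu^*}$ is negative definite at $\theta^*$. After shrinking $B$, the equation $\partial\ell_{\nu^*}/\partial z=0$ has a solution $z=\zeta(y)$ along which that block is nonsingular. Put $\psi(y)=\ell_{\nu^*}(y,\zeta(y))$. Taking a Schur complement shows that, for $\xi\in E$,

(4) if $y$ is a nondegenerate critical point of $\psi+\phi_\xi$, then $(y,\zeta(y))$ is a nondegenerate critical point of $\ell_{\nu^*+\xi}$.

Next we find one good configuration. The set $\Gamma^\circ$ meets the part of $\Gamma$ above $(B\times B')^k$, so the projection of that part contains an open subset of $E$. The functions $\phi_\xi$ include all linear forms in $y$. By Sard's theorem, for almost every $\xi\in E$ all critical points of $\phi_\xi$ in $B$ are nondegenerate. Hence there is $(x^0,\xi^0)\in\Gamma$, with $x^0\in(B\times B')^k$, such that the $y$ coordinates $y^1,\dots,y^k$ of the points of $x^0$ are nondegenerate critical points of $\phi_{\xi^0}$.

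At this configuration the map

$$(5)\qquad E\to(\mathbb C^r)^k,\qquad \xi\mapsto(\nabla\phi_\xi(y^1),\dots,\nabla\phi_\xi(y^k))$$

is onto. To see this, take a local section of $\Gamma\to U$ through $(x^0,\xi^0)$ and differentiate the equations $\nabla\phi_\xi(y^i)=0$ along it. We obtain

$$\nabla\phi_{\dot\xi}(y^i)=-\nabla^2\phi_{\xi^0}(y^i)\,\dot y^i ,$$

where $\dot\xi\in E$, the $\dot y^i$ are arbitrary, and the Hessians are invertible.

The tuples in $B^k$ at which (5) is onto therefore form the complement of a proper analytic subset. This set is connected, and each of its tuples has distinct entries. Over it, the solutions $\xi\in E$ of

$$\nabla(\psi+\phi_\xi)(y^i)=0,\qquad i=1,\dots,k,$$

form an affine bundle, which is a connected complex manifold. Let $\Omega$ be the part on which all $k$ critical points are nondegenerate. It is not empty: at the configuration just found, add a large multiple of $\xi^0$ to any solution. Thus $\Omega$ is again the complement of a proper analytic subset, and is connected. It is also invariant under permutations of $y^1,\dots,y^k$.

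Fix $(y^1,\dots,y^k,\xi)\in\Omega$. For each $\sigma\in\mathfrak S_k$, join this point within $\Omega$ to $(y^{\sigma(1)},\dots,y^{\sigma(k)},\xi)$. Along the path, $\nu^*+\xi$ describes a closed loop. By (4), $k$ nondegenerate solutions of the likelihood equations, with distinct fitted vectors, are continued around the loop and return permuted by $\sigma$.

By the implicit function theorem, this remains true after a small perturbation that moves the loops and their common base point into $O$. The subgroup of the Galois group that preserves these $k$ branches therefore acts on them as $\mathfrak S_k$. ∎

*Corollary 1.* For a regular system, $\hat p$ has degree at least $\lfloor (D-1)/d\rfloor$. If $\hat p$ is rational in the frequencies, then $D\le2d$. If it is expressible by radicals, then $D\le5d$. The last bound also holds if either $\hat p$ or the maximized log likelihood has a formula using radicals, exponentials, logarithms, and integrations.

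*Proof.* A rational function has trivial Galois group. A function built from rational functions by arithmetic, radicals, exponentials, logarithms, integration, and differentiation has solvable monodromy group [Khovanskii, 2014]. Apply Theorem 1 with $k=\lfloor (D-1)/d\rfloor$, $k=2$, and $k=5$. Finally, the derivative of $\ell_\nu(\hat\theta(\nu))$ with respect to $\nu_w$ is $\log\hat p_w$. ∎

*Example 1.* Choose distinct nonzero reals $e_1,\dots,e_k$ with sum zero. For $\theta$ near zero, let

$$P_{ij}=\frac1d\left(\frac1k+e_j\theta_i\right),\qquad 1\le i\le d,\quad 1\le j\le k.$$

Here $D=kd$, and each $\hat\theta_i$ solves an equation of degree $k-1$. The estimates are rational for $k=2$ and expressible by radicals for $k=5$. Thus neither $2d$ nor $5d$ can be lowered, for any $d$.

## Analysis of N State Model Types

A *record* is a finite word $w$ in a finite set of responses. A *chain* with $N$ states consists of a nonnegative row vector $\alpha$, a nonnegative $N\times N$ matrix $M_a$ for each response $a$, and a nonnegative column vector $\beta$, such that the numbers

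$$(6)\qquad P(w)=\alpha M_w\beta,\qquad M_{a_1\cdots a_n}=M_{a_1}\cdots M_{a_n},$$

sum to one. Row sums need not be prescribed. After unused states are deleted, rescaling the states by the positive vector $\sum_wM_w\beta$ produces true transition and stopping probabilities without changing the weight of any path.

For learning data, the record is the response sequence through the last error. Then $\beta$ gives the probability of no further error, and is set to zero in states reached by a success. (If necessary, the last response is made part of the state.) Thus the absorbing models of Steiner and Greeno all have the form (6).

*Definition 2.* A chain is *observable* if each record has at most one path of positive weight. A *model type* is a family of chains whose entries are rational functions on a connected open set $\Theta\subset\mathbb R^d$, each identically zero or everywhere positive. Two types are *equivalent* if they give the same $P_\theta(w)$ for all $\theta$ and $w$.

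We assume that the parameters are locally identifiable, in the sense that the gradients of the $P_\theta(w)$ span $\mathbb R^d$ at some point $\theta^*$. Let $W_n$ be the set of possible records of length at most $n$, and let $D_n$ and $\hat p_n$ refer to this set.

The system $W_n$ is regular for all large $n$. The first two derivatives of $\log P_\theta(w)$ are locally bounded by a polynomial in the length of $w$, and the length has exponential tails. So with $\nu_w=P_{\theta^*}(w)$ on $W_n$, the function $\ell_\nu$ converges near $\theta^*$, with two derivatives, to the expected log likelihood. That limit has a nondegenerate maximum at $\theta^*$.

### *Recurrence Analysis*

The zero patterns of nonnegative $N\times N$ matrices form a finite semigroup. Fix $m\ge N$ such that the $m$th power of every pattern is idempotent. Fix also $\theta^0\in\Theta$, and for each possible record put

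$$\rho_\theta(w)=P_\theta(w)/P_{\theta^0}(w).$$

For words $u,w,v$, consider the run probabilities

$$(7)\qquad F_J(\theta)=P_\theta(u\,w^{mJ}v),\qquad J\ge1.$$

By the choice of $m$, these are all zero or all positive.

*Definition 3.* A model type satisfies the *run condition* if, whenever (7) is positive, $F_J(\theta)/F_J(\theta^0)$ is a geometric sequence in $J$ for every $\theta$.

The condition does not depend on $\theta^0$.

*Lemma 2.* If $F_J(\theta)/F_J(\theta^0)$ is geometric on each residue class modulo some integer, then it is geometric.

*Proof.* Each irreducible diagonal block of $M_w^m$ is positive or is a single zero. Decompose paths according to the blocks they visit. This writes the generating function of $F_J$ as a positive combination of products of powers of the variable and entries of the resolvents of those blocks. By Perron's theorem it has a single pole of least modulus, and that pole is positive. Thus $F_J\sim cJ^e\lambda^J$ with $c,\lambda>0$, at each parameter value.

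The successive differences of $\log(F_J(\theta)/F_J(\theta^0))$ therefore converge. Hence the slopes on the different residue classes are equal. The differences are then periodic and convergent, and so are constant. ∎

The next proof uses two published results.

**(S)** [Schmidt, 2000]. The zero set of a complex linear recurrence of order at most $N$, with nonzero characteristic roots, is a union of at most $C(N)$ single integers and infinite arithmetic progressions.

**(BM)** [Brownawell & Masser, 1986]. Let nonzero meromorphic functions $y_1,\dots,y_e$ on a compact Riemann surface of genus $\gamma$ sum to zero, with no vanishing proper subsum. If they have $s$ distinct zeros and poles in all, then each $y_i/y_j$ has degree at most $e^2(s+2\gamma)$.

*Lemma 3.* If the run condition fails, there is $c>0$ such that $D_n\ge cn$ for all large $n$.

*Proof.* Suppose it fails for $u,w,v$ at $\theta^1$. Restrict all functions to the complex line through $\theta^0$ and $\theta^1$. On a compact Riemann surface covering this line, the eigenvalues of $M_w^m$ are meromorphic. Since $m\ge N$,

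$$(8)\qquad F_J=\sum_i c_i(J)\lambda_i^J,\qquad J\ge1.$$

Here the $\lambda_i$ are distinct nonzero meromorphic functions, and the $c_i$ are nonzero polynomials in $J$ with meromorphic coefficients.

Split $J$ into residue classes and collect terms, so that on each class no ratio of distinct roots is a root of unity. Suppose that on every class $F_J=k_J\,b\,\lambda^J$, with constants $k_J$ and fixed functions $b,\lambda$. Then $F_J(\theta^1)/F_J(\theta^0)$ would be geometric on each class, contrary to Lemma 2. Choose a class on which this form fails, renumber it $J=1,2,\dots$, and keep the notation (8). The $J$th record has length $O(J)$. It is enough to find a fixed positive fraction of the forms $dF_J/F_J$, $J\le n$, that are linearly independent.

Let $\Sigma$ be the finite set of zeros and poles of the $\lambda_i$, of their differences, and of the nonzero coefficients of the $c_i$. For $x\notin\Sigma$, let $q(x)$ be the least order of a root of unity among the $\lambda_i(x)/\lambda_j(x)$, $i\ne j$. Put $q(x)=\infty$ if there is none. If $F_J(x)$ vanishes on a progression with difference $e$, two of the $\lambda_i(x)^e$ coincide, so $e\ge q(x)$. By (S),

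$$(9)\qquad \#\{J\le n:F_J(x)=0\}\le C\,(1+n/q(x)).$$

Call $J\le n$ *good* if $F_J$ has a zero $x_J\notin\Sigma$ with $q(x_J)>\varepsilon n$. We show that, for a suitable fixed $\varepsilon\in(0,1)$, a positive fraction of the indices are good.

Case 1. All $\lambda_i/\lambda_j$ are constant. Then $q(x)=\infty$ throughout. The functions $G_J=F_J/\lambda_1^J$ span a finite dimensional space $V$, with no poles outside $\Sigma$. By our choice of class, $\dim V\ge2$.

At a point of $\Sigma$, consider the Laurent coefficient of $G_J$ at the lowest order attained in $V$. It is a nonzero recurrence in $J$ in which no ratio of distinct roots is a root of unity, so it vanishes only finitely often. For large $J$, then, $G_J$ attains the lowest order at every point of $\Sigma$. If it had no zero outside $\Sigma$, every $b/G_J$ with $b\in V$ would be free of poles, and so constant. This contradicts $\dim V\ge2$. Thus all large $J$ are good.

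Case 2. Some ratio is not constant. Grouping proportional roots gives

$$F_J=\sum_{l=1}^e b_l(J)\mu_l^J,\qquad e\ge2,$$

with all ratios of distinct $\mu_l$ nonconstant. The $b_l(J)$ lie in a fixed finite dimensional space, so they have bounded degree. They are nonzero for large $J$, by (S) applied at a point outside $\Sigma$. The ratio of two terms of the sum therefore has degree at least $J-O(1)$.

The terms have boundedly many distinct zeros and poles. Applying (BM) to a minimal vanishing subsum shows that no subsum vanishes when $J$ is large. Applying it to all the terms together with $-F_J$ then shows that $F_J$ has at least $c_1J$ distinct zeros outside $\Sigma$. It has at most $C_1J$ zeros, since its degree is $O(J)$.

For large $n$ there are thus at least $c_2n^2$ pairs $(J,x)$ with $J\le n$, $x\notin\Sigma$, and $F_J(x)=0$. At most $C_2q$ points have $q(x)=q$. By (9), the pairs with $q(x)\le\varepsilon n$ number at most

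$$\sum_{q\le\varepsilon n}C_2\,q\,C\,(1+n/q)\le2CC_2\,\varepsilon n^2.$$

For small $\varepsilon$, at least $c_2n^2/2$ pairs remain. Hence at least $c_2n/(2C_1)$ indices are good.

In either case, select a good $J$, discard every index $J'$ with $F_{J'}(x_J)=0$, and repeat. By (9), each step discards at most $C(1+1/\varepsilon)$ indices, so a positive fraction is selected. For the selected indices, the residues of the $dF_{J'}/F_{J'}$ at the points $x_J$ form a triangular matrix with nonzero diagonal. These forms are therefore independent. ∎

### *Matrix Analysis*

The run condition concerns repeated blocks, and a record need not contain any. We now show that records made of such blocks nevertheless determine all algebraic identities.

Let $\mathcal M=\{M_w\}$ be the monoid generated by finitely many square matrices over an algebraically closed field of characteristic zero. All closures in this section are Zariski closures. We use three standard facts [Borel, 1991; Wehrfritz, 1973]:

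- A nonempty closed subsemigroup of $GL_r$ is a group.
- The quotient of a linear algebraic group by a closed normal subgroup is linear.
- A finitely generated linear group whose elements have finite order is finite (Schur's theorem).

For any matrix $x$ and sufficiently divisible $q$, the set $\{x^{qJ}:J\ge1\}$ has irreducible closure. Indeed, $x^q$ kills the nilpotent part of $x$, and on the invertible part its powers are dense in the identity component of an algebraic group.

*Definition 4.* A *cell* is the closure of the set of matrices of the words

$$(10)\qquad u_0w_1^{mJ_1}u_1\cdots w_l^{mJ_l}u_l,\qquad J_1,\dots,J_l\ge1,$$

where $l\ge0$, the $u_i$ and $w_i$ are fixed, and each $\{M_{w_i}^{mJ}:J\ge1\}$ has irreducible closure. Its *rank* is the largest rank of its elements.

Cells are irreducible, each element of $\mathcal M$ is a cell, and the closure of a product of cells is a cell. The induction on rank in the next proof follows the method of Hrushovski, Ouaknine, Pouly, and Worrell [2018].

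*Lemma 4.* Finitely many cells cover $\mathcal M$.

*Proof.* We show by descending induction that finitely many cells cover the elements of rank at least $r$. This is vacuous for large $r$, and the step to $r=0$ is trivial. Let $r\ge1$. Let $\mathcal C$ be a finite family of cells, including $\{I\}$, that covers the elements of rank greater than $r$. By irreducibility, every cell of rank greater than $r$ lies in a member of $\mathcal C$.

Suppose $M_w$ has rank $r$. Read $w$ from the left, keeping a member $C$ of $\mathcal C$ that contains the product read since the last cut. Begin with $C=\{I\}$. On reading $a$, if $\overline{CM_a}$ has rank greater than $r$, replace $C$ by a member containing it. Otherwise cut after $a$ and return to $\{I\}$. At a cut, $\overline{CM_a}$ has rank exactly $r$, since it contains a factor of $M_w$. Thus

$$M_w\in Z_{i_1}\cdots Z_{i_l}C,$$

where $Z_1,\dots,Z_p$ are the cells $\overline{CM_a}$ of rank $r$.

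Write $i\to j$ if $Z_iZ_j$ contains a matrix of rank $r$. Then $i_1,\dots,i_l$ is a path in this graph. Factor matrices of rank $r$ as $L_tR_t$, with $L_t$ having $r$ columns. Their product has rank $r$ exactly when each $R_tL_{t+1}$ is invertible. So for every path $\pi$, the closure $Z_\pi$ of the product along $\pi$ has rank $r$.

Any path splits into at most $p$ pieces, each beginning and ending at the same vertex: cut after the last occurrence of the first vertex, and repeat. Fix $i$, and call a nonempty path $\pi$ an *excursion* if $i\to\pi\to i$. It suffices to cover all the sets $Z_iZ_\pi Z_i$ by finitely many cells. Assume that an excursion $\pi_0$ exists.

Choose $z=LR\in Z_i\cap\mathcal M$ of rank $r$ such that $zZ_j$ attains rank $r$ whenever $i\to j$, and $Z_jz$ does whenever $j\to i$. These are finitely many nonempty open conditions on $z$. For a cell $Y$, let $[Y]$ be the closure in $GL_r$ of the invertible elements of $RYL$. Let $\mathcal D$ be the family of nonempty sets $[Y]$. Its members are irreducible, and it includes $[Z_\pi]$ for every excursion. The product of two members lies in a member, because $[Y][Y']\subset[\overline{YzY'}]$.

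Each member contains some $g=RsL$ with $s\in\mathcal M$. For sufficiently divisible $q\ge2$, the identity

$$g^{qJ+q-1}=R\,(sz)^{qJ}(sz)^{q-2}s\,L$$

shows that a single member contains all these powers, $J\ge1$. Since the closure of $\{g^{qJ}\}$ is a group, that member also contains $g^{-1}$ and $g^{q-1}$.

Thus some members contain the identity. Let $H$ be one of greatest dimension. If another member $K$ contains the identity, then $HK$ lies in a member containing $H$, which must equal $H$. So $K\subset H$, and $H$ is a group.

For $g$ as above and any member $K$ containing $g$, it follows that

$$gHg^{-1}=H,\qquad g^q\in H,\qquad g^{-1}K\subset H.$$

Each member therefore determines a single element of finite order in the linear group $\mathcal N(H)/H$, where $\mathcal N(H)$ is the normalizer. These elements are closed under multiplication, and hence form a group. Let $\langle\pi\rangle$ be the element determined by $[Z_\pi]$.

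For each vertex $j$ on an excursion, fix one excursion $a_j\,j\,b_j$ through it. Then

$$(11)\qquad \langle\pi_1\,j\,\pi_2\rangle=\langle\pi_1\,j\,b_j\rangle\,\langle a_j\,j\,b_j\rangle^{-1}\langle a_j\,j\,\pi_2\rangle .$$

To check this, take generic matrices $x_1,x_2,a,b$ for the four paths, using $I$ for an empty path, and a generic $L'R'\in Z_j$. Then

$$Rx_1L'R'x_2L=(Rx_1L'R'bL)(RaL'R'bL)^{-1}(RaL'R'x_2L).$$

Applying (11) at successive vertices expresses every $\langle\pi\rangle$ through excursions of bounded length. The $\langle\pi\rangle$ thus generate a finite group, by Schur's theorem. Its preimage $G$ is a finite union of cosets of $H$, each lying in some $[Y]$. So $LGR$ is covered by finitely many cells $\overline{zYz}$.

Finally take generic $z'=L'R'$ and $z''=L''R''$ in $Z_i$, $x\in Z_\pi$, and $y\in Z_{\pi_0}$. The matrix

$$g=(Ryz'yL)^{-1}(Ryz'xz''yL)(Ryz''yL)^{-1}$$

lies in $G$, since each bracket comes from an excursion. It equals $(R'yL)^{-1}(R'xL'')(RyL'')^{-1}$, and hence

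$$z'xz''=z'y\,(LgR)\,yz''.$$

A dense subset of $Z_iZ_\pi Z_i$ therefore lies in finitely many cells that do not depend on $\pi$. Cells are closed, so they cover the whole set. ∎

We can now construct the observable states. Irreducible sets were used as states by Bell and Smertnig [2021]. Reading a word from both ends goes back to Schützenberger [1961].

*Lemma 5.* Suppose the run condition holds. Then there is a finite graph, with transitions labelled by responses and with designated initial and final states, in which each record has exactly one complete path. Its initial states, transitions, and final states carry positive rational functions of $\theta$. Their product along the path of any possible record $w$ is $\rho_\theta(w)$.

*Proof.* Let $\mathcal M$ be generated by the matrices $\tilde M_a=\operatorname{diag}(M_a(\theta),M_a(\theta^0))$, over the algebraic closure of $\mathbb R(\theta)$. Both $P_\theta(w)$ and $P_{\theta^0}(w)$ are linear functions of $\tilde M_w$. Write $h$ for the second function. Wherever $h\ne0$ on $\mathcal M$, write $\rho$ for the quotient.

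A family (10) consists entirely of possible records or entirely of impossible ones. In the first case fix $\theta$. By the run condition, $\log\rho_\theta$ is affine in each $J_i$ separately, and so is a polynomial in $J_1,\dots,J_l$. Comparing weights path by path gives $|\log\rho_\theta(w)|\le C(|w|+2)$. The polynomial therefore has degree at most one.

Apply this to the concatenation of two families. For matrices $x,x'$ from the first and $y,y'$ from the second, we obtain

$$(12)\qquad \rho(xy)\,\rho(x'y')=\rho(xy')\,\rho(x'y).$$

After denominators are cleared, (12) is a polynomial identity, and it holds trivially for impossible records. It therefore extends to the two cells.

By Lemma 4, $\mathcal M=Z_1\cup\dots\cup Z_p$, where now each $Z_i$ is the intersection of a cell with $\mathcal M$, and is irreducible. For given $i,j$, call $x\in Z_i$ and $y\in Z_j$ *partners* if $h(xy)\ne0$. By irreducibility, finitely many elements on one side that each have a partner have a common partner.

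If partners exist, fix $x^*\in Z_i$ having one. Define $A_{ij}(x)=\rho(xy)/\rho(x^*y)$ using any common partner $y$. By (12), the choice of $y$ is immaterial. If $x$ and $x'$ are both partners of $y$, apply (12) with a common partner $y'$ of $x,x',x^*$. This gives $\rho(xy)/\rho(x'y)=A_{ij}(x)/A_{ij}(x')$. Hence there is a function $B_{ij}$ with

$$(13)\qquad \rho(xy)=A_{ij}(x)B_{ij}(y)\quad\text{for all partners.}$$

Again by irreducibility, we can choose indices $ia$ and $aj$ with $Z_i\tilde M_a\subset Z_{ia}$ and $\tilde M_aZ_j\subset Z_{aj}$. Let $x\in Z_i$, $y\in Z_j$, and $h(x\tilde M_ay)\ne0$. Applying (13) to the two ways of dividing this product gives

$$(14)\qquad \frac{A_{ia,j}(x\tilde M_a)}{A_{i,aj}(x)}=\frac{B_{i,aj}(\tilde M_ay)}{B_{ia,j}(y)}.$$

The left side depends only on $x$ and the right side only on $y$. Any two admissible $x$ share an admissible $y$. Both sides thus have a fixed value $c(i,a,j)$.

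Take the pairs $(i,j)$ as states. For each $i,a,j$, include a transition from $(i,aj)$ to $(ia,j)$ with label $a$ and weight $c(i,a,j)$. Choose $o$ with $I\in Z_o$. The initial states are the $(o,j)$, with weights $A_{oj}(I)$. The final states are the $(i,o)$, with weights $B_{io}(I)$. Set any undefined weight equal to one.

The first coordinate of a complete path is determined by reading the record forward, and the second by reading it backward. So each record has exactly one path. For a possible record, the left sides of (14) telescope, and (13) shows that the total weight is $\rho_\theta(w)$. All weights are products and quotients of values of $\rho$, and hence are rational and positive on $\Theta$. ∎

The two analyses combine with Theorem 1 as follows.

*Theorem 2.* Every model type falls under exactly one of two cases.

(I) The run condition holds. Then the counts of initial states, transitions, and final states in a finite system of observable states are sufficient for $\theta$. Both $D_n$ and the degree of $\hat p_n$ are bounded.

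(II) The run condition fails. Then, for some $c>0$ and all large $n$, $D_n\ge cn$ and the Galois group of $\hat p_n$ involves $\mathfrak S_{\lfloor cn\rfloor}$. In particular, for large $n$ the estimates have no formula in radicals, elementary functions, or quadratures.

*Proof.* In case (I), Lemma 5 writes the likelihood as a factor free of $\theta$ times a product of powers of finitely many fixed rational functions. The exponents are the stated counts. This gives sufficiency and bounds $D_n$. The likelihood equations have bounded degree, so Bézout's theorem bounds the number of their isolated solutions. Case (II) follows from Lemma 3, Theorem 1, and Corollary 1. ∎

*Corollary 2.* Suppose that at one parameter value a model type is equivalent to (1), or to any other observable chain. Then the following are equivalent.

(A) The type is equivalent to a type with finitely many observable states.

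(B) The run condition holds.

(C) $D_n$ is bounded.

(D) The degree of $\hat p_n$ is bounded.

If $\hat p_n$ is expressible by radicals for infinitely many $n$, these conditions hold, and at most $5d$ integer totals are sufficient for all samples.

*Proof.* Theorem 2 gives the equivalence of (B), (C), and (D). Under (A), each probability is a product of entries from a fixed finite list, which gives (C). Under (B), let $\theta^0$ be the given parameter value. Form the product of its observable chain with the graph of Lemma 5, multiplying weights. Each possible record has one path, of weight $P_{\theta^0}(w)\rho_\theta(w)=P_\theta(w)$, and other records have none. This gives (A).

Finally, expressibility by radicals excludes case (II) and gives $D_n\le5d$ for all $n$, since $D_n$ is nondecreasing. The probabilities of all possible records then generate a free abelian group of rank at most $5d$ modulo constants. ∎

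The hypothesis of Corollary 2 holds whenever an all-or-none null hypothesis lies inside the parameter set. Some such hypothesis is needed for (A). For example, $P_\theta(a^J)=(J+1)(1-\theta)^2\theta^J$ satisfies the run condition. It has no observable equivalent, because an observable chain makes $P(a^J)$ eventually geometric on residue classes. Note also that case (I) guarantees equations of bounded degree, which need not be solvable by radicals.

## Application to Four State Models

The alternative of Steiner and Greeno [1969, equation 58] has a learned state $L$, a temporary memory state $H$, a correct guessing state $G$, and an error state $E$. The guessing probability $g\in(0,1)$ is known. In the order $L,H,G,E$ the matrix is

$$(15)\qquad \begin{bmatrix}1&0&0&0\\ c_1&(1-c_1)h_1&(1-c_1)(1-h_1)g&(1-c_1)(1-h_1)(1-g)\\ c_2&(1-c_2)h_2&(1-c_2)(1-h_2)g&(1-c_2)(1-h_2)(1-g)\\ c_2&(1-c_2)h_2&(1-c_2)(1-h_2)g&(1-c_2)(1-h_2)(1-g)\end{bmatrix},$$

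with all parameters in $(0,1)$. The identifiable parameters

$$r=(1-c_1)h_1,\qquad s=(1-c_2)(1-h_2),\qquad t=(1-c_1)(1-c_2)(1-h_1)h_2$$

range over an open set. The all-or-none hypothesis is $t=rs$.

Let $f_J$ be the probability that an error is followed by exactly $J$ successes and then another error, and let $f=\sum f_J$. With $\delta=rs-t$, the submatrix on $H,G$ has trace $r+gs$ and determinant $g\delta$. Direct calculation of $f_0$ and $f_1$ then gives

$$(16)\qquad \sum_{J\ge0}f_Jx^J=\frac{(1-g)(s-\delta x)}{1-(r+gs)x+g\delta x^2}.$$

If success runs between errors have length at most $n$, the likelihood after the first error is

$$(17)\qquad (1-f)^{\nu_\infty}f_0^{\nu_0}f_1^{\nu_1}\cdots f_n^{\nu_n}.$$

*Theorem 3.* For $n\ge2$, the Galois group for (17) involves $\mathfrak S_{\lfloor(n+1)/3\rfloor}$. For $n\ge14$, neither $(\hat r,\hat s,\hat t)$ nor the maximized likelihood has a formula in radicals, elementary functions, or quadratures.

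*Proof.* We check regularity first. By (16),

$$f_0=(1-g)s,\qquad f_1=(1-g)(t+gs^2),\qquad f_2=(1-g)(rt+2gst+g^2s^3).$$

So $\eta_J=\log f_J$, $J=0,1,2$, are local coordinates. Replacing $(r,s,t)$ by $(\varepsilon r,\varepsilon s,\varepsilon^2t)$, with $0<\varepsilon<1$, stays within the parameter set. It multiplies $f_J$ by $\varepsilon^{J+1}$, and thus translates $\eta$. At the new point, the Hessian of $f$ in $\eta$ is $\operatorname{diag}(f_0,f_1,f_2)+O(\varepsilon^4)$, which is positive definite for small $\varepsilon$. The Hessian of $\log(1-f)$ is then negative definite. Taking $\nu_\infty=1$, $\nu_J=(\partial f/\partial\eta_J)/(1-f)$ for $J\le2$, and all other frequencies zero gives a nondegenerate maximum.

Next we show that $D=n+2$. By (F), it is enough to exclude a nontrivial constant product $(1-f)^{e_\infty}\prod f_J^{e_J}$ with integer exponents. The $f_J$ are polynomials, while $1-f$ has a pole along $1-r-gs+g\delta=0$. So $e_\infty=0$. On the plane $s=0$ we have $f_0=0$ and

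$$f_J=(1-g)\,t\,\frac{\lambda^J-\mu^J}{\lambda-\mu}\quad(J\ge1),\qquad \lambda+\mu=r,\quad\lambda\mu=-gt.$$

So $e_0=0$. If $J\ge2$ is the largest index with $e_J\ne0$, take $\lambda/\mu$ to be a primitive $J$th root of unity. Then $f_J$ vanishes while $f_1,\dots,f_{J-1}$ do not, which is impossible. Finally $e_1=0$, since $f_1$ is not constant.

Theorem 1 and Corollary 1 now apply with $d=3$ and $D=n+2$. ∎

The same count shows that the linear growth of $D_n$ in Theorem 2 cannot be improved in general.

As a second application, suppose that (1) itself begins with an error and is observed for only $n$ trials, so that the last error can no longer be recognized. Put $\gamma=(1-\theta_1)\theta_2$. A sequence of $n$ errors has probability $\gamma^{n-1}$. For $1\le J<n$, a sequence of $n-J$ errors followed by $J$ successes has probability

$$\gamma^{\,n-J-1}\left[\theta_1+(1-\theta_1)(1-\theta_2)(1-\theta_3)^{J-1}\right].$$

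The bracketed polynomials are irreducible, pairwise nonproportional, and prime to $\gamma$. Hence $D\ge n$. For $n\ge4$, the sequences ending in an error with a single success run of length one or two, together with the sequence of all errors, determine $\gamma$, $\theta_3$, and $(1-\theta_1)(1-\theta_2)$ smoothly. The system is therefore regular, and by Corollary 1 its estimates have no formula in radicals when $n\ge16$. Thus even the General All or None model has explicit estimates only because its records are complete enough to make its states observable.
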